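# Uniform Input Redundancy under Polytopic Constraints Is Highly Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** A constrained linear system is uniformly input redundant if every output it can produce from an initial state can be produced from that state by two distinct inputs. Trégouët and Kreiss introduced this property and showed that it follows from ordinary redundancy when the constraint sets are open or linear. This paper treats polytopes, the usual model of saturation. A finite test is given when the state is unconstrained and the input set is a box or a zonotope. In general, no test exists. Every effectively coanalytic ($\Pi^1_1$) subset of $[1,2]$ is exactly the set of gains for which some rational one-parameter family of stable plants is uniformly input redundant. This holds for a polytope of inputs with no state constraint, and also for unit cubes of inputs and states. Inputs may be piecewise continuous or measurable, and in the measurable case no other set of gains can occur. Hence, for one fixed family, deciding the property is $\Pi^1_1$-complete and the gains for which it holds form a non-Borel set. The hard plants have an input direction that does not reach the output, which is shown to be unavoidable in both settings.

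## 1. Introduction

An over-actuated plant can deliver the same output in several ways. Control allocation uses this freedom to avoid saturations, to share effort or to recover from faults [3, 4]. Kreiss and Trégouët [2] formalized it as *input redundancy* (IR, which also stands for "input redundant"): two distinct inputs give the same output from the same initial state.

Without constraints, either every output has several inputs or none has. Trégouët and Kreiss [1] showed that constraints break this alternative. They called a system *uniformly IR* when all its admissible outputs remain redundant, and asked how the availability of redundancy can be predicted in advance. Two lines of work bear on this question.

(i) *Structural results.* An IR system is uniformly IR if its constraint sets are open or linear, and in the linear case this reduces to a rank test [1]. For arbitrary sets, redundancy survives along any trajectory that spends an interval of time in their interior [1, Th. 4.1]. These results do not decide uniformity for closed bounded sets, which describe saturations.

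(ii) *Computational results.* Several problems on switched or saturated dynamics are undecidable [5, 6]. So is reachability for linear systems with nonconvex input sets, while convex input sets lead to problems of Skolem type [7, 8]. Other questions with convex polyhedral data are decidable. In discrete time, control invariance of a polytope is coNP-complete [9], and existence of an infinite admissible trajectory is NP-complete [10]. A much higher degree of undecidability, $\Pi^1_1$-hardness, is known for recurrence problems and for timed automata [11, 12]. Those models have discrete states built in.

The next example shows how a condition of the form "infinitely often" can arise from a linear system and a polytope alone.

**Example 1.1.** Let
$$\dot x=-x+u_c,\qquad y=(u_a,\;u_b-x),$$
with $0\le u_b\le u_a\le1$ and $0\le u_c\le1$. Take $x_0=0$ and $y=(v,0)$, where $v$ is continuous with values in $[0,1]$. The inputs producing $y$ are the signals $(v,x,u_c)$ for which $x\le v$. If $u_c\neq0$, then $x$ is positive from some time on. Therefore the input is unique if $v$ has arbitrarily late zeros. If instead $v\ge1/2$ from some time on, a small late pulse of $u_c$ gives a second input.

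This paper shows that uniform IR can express arbitrary infinite computations. The contributions are as follows.

1. Without state constraints, uniform IR is decided by a finite test for boxes and zonotopes. For other polytopes, the same test leaves one case open (Th. 3.1).
2. That case is universal. Every $\Pi^1_1$ subset of $[1,2]$ is the set of gains for which some family of stable plants is uniformly IR. The same holds with unit cubes of inputs and states (Th. 4.1). For measurable inputs, only $\Pi^1_1$ sets occur (Th. 4.2).
3. In both settings, uniform IR has no decision algorithm and no description by countably many algebraic conditions. Under cube constraints, the same is true of IR of the third kind in the taxonomy of [1, 2].

The closest earlier argument is the proof by Alur and Dill [12] that universality of timed automata is $\Pi^1_1$-hard. The idea of making every incorrect record of a recurring computation detectable is taken from there. Here, errors are detected by inputs invisible at the output of a time-invariant plant with convex constraints. I know of no earlier structural property of such plants shown to be non-arithmetical or non-Borel.

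Section 2 fixes the setting. Section 3 gives the finite tests, and Section 4 the main results. Section 5 presents the two tools behind them. Proofs are in the appendices.

*Notations.* A polytope is a nonempty bounded convex polyhedron. A zonotope is a set $u_0+\sum_i[-g_i,g_i]$ with finitely many nonzero generators $g_i$. Signals are defined on $\mathbb R_{\ge0}$ and are identified when they agree almost everywhere (a.e.). Inequalities between vectors are componentwise. The identity matrix is $\mathbf I$.

## 2. Context of the study

### 2.1. Constrained systems and rigid inputs

System $\mathfrak S$ consists of
$$\dot x=Ax+Bu,\qquad y=Cx+Du,\qquad x(0)=x_0,\tag{1}$$
a polytope $\mathcal U\subset\mathbb R^m$, and a convex polyhedron $\mathcal X\subseteq\mathbb R^n$, possibly $\mathbb R^n$ itself. Inputs are either piecewise continuous, as in [1], or measurable. **Every statement holds for both classes unless one is specified.**

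An input is *admissible* for $x_0$ if $u(t)\in\mathcal U$ a.e. and $x(t)\in\mathcal X$ for all $t\ge0$. The resulting pair $(x_0,y)$ is then called admissible too.

**Definition ([1]).** A pair $(x_0,y)$ is *IR* if two distinct admissible inputs produce $y$ from $x_0$. System $\mathfrak S$ is *uniformly IR* if admissible pairs exist and all of them are IR.

Call an admissible input *rigid* for $x_0$ if no other admissible input gives the same output from $x_0$. A system with an admissible pair is uniformly IR if and only if (iff) it has no rigid input.

Let $G(s)=C(s\mathbf I-A)^{-1}B+D$. The input directions that do not reach the output form the subspace
$$\mathcal N=\{d:G(s)d\equiv0\}=\ker D\cap\bigcap_{k=0}^{n-1}\ker CA^kB .$$

### 2.2. The class $\Pi^1_1$

Consider a computable sequence $(I_j,\beta_j)_{j\in\mathbb N}$, where $I_j$ is an open rational interval, possibly empty, and $\beta_j$ is a finite sequence of natural numbers. Call $\alpha\in\mathbb N^{\mathbb N}$ a *refutation* of $\lambda$ if there is no $j$ such that $\lambda\in I_j$ and $\beta_j$ is a prefix of $\alpha$.

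A set $\mathcal P\subseteq[1,2]$ is $\Pi^1_1$, or effectively coanalytic, if for some such sequence
$$\lambda\in\mathcal P\iff\lambda\text{ has no refutation}.\tag{2}$$
This is a standard normal form. The following classical facts will be used [13, 14, 15].

* **(F1)** Existential quantification over a computably compact metric space preserves effectively closed conditions. Universal quantification of an arithmetical condition over a computable Polish space gives a $\Pi^1_1$ condition.
* **(F2)** The trees on $\mathbb N$ without an infinite branch form a $\Pi^1_1$ subset of Cantor space that is not Borel. The indices of the computable ones form a $\Pi^1_1$-complete set of integers.
* **(F3)** (Kleene) Some computable tree has an infinite branch but no hyperarithmetical one.

## 3. Cases admitting a finite test

Let $P$ be the orthogonal projector onto $\mathcal N^\perp$. Call a vertex of $P\mathcal U$ *thin* if it has exactly one preimage in $\mathcal U$.

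**Theorem 3.1.** *Assume that $\mathcal X=\mathbb R^n$.*

*(i) If no vertex of $P\mathcal U$ is thin, then $\mathfrak S$ is uniformly IR.*

*(ii) If every vertex of $P\mathcal U$ is thin, then some constant input is rigid for every $x_0$.*

For zonotopes, one of these two cases always occurs.

**Corollary 1.** *Assume that $\mathcal X=\mathbb R^n$. If $\mathcal N=\{0\}$, then $\mathfrak S$ is not uniformly IR. If $\mathcal U$ is a zonotope, then $\mathfrak S$ is uniformly IR iff a generator lies in $\mathcal N$. For a box with nonempty interior, this means that a column of $G$ vanishes identically.*

**Example 3.1.** For the two parallel buck converters of [1], $\mathcal N$ is spanned by $(1,-1)$. With $\mathcal U=[0,1]^2$, both vertices of $P\mathcal U$ are thin and uniformity fails. After adding the constraint $1/2\le u_1+u_2\le3/2$, neither is thin and the system is uniformly IR.

Confining the state to a small neighborhood of the origin does not restore uniformity.

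**Proposition 3.2.** *Assume that $A$ is Hurwitz, $\mathcal U=[-1,1]^m$ and $0\in\operatorname{int}\mathcal X$. If no column of $G$ vanishes identically, then some periodic input is rigid for $x_0=0$.*

## 4. General results

### 4.1. Which sets of plants are uniformly IR?

A *rational family* is a family $(\mathfrak S_\lambda)_{\lambda\in[1,2]}$ whose matrices are affine in $\lambda$ with rational coefficients, and whose sets $\mathcal U$, $\mathcal X$ are rational and independent of $\lambda$. Two types will be used, both with $A=-\mathbf I$.

* **Type (a):** $\mathcal X=\mathbb R^n$, $\mathcal U$ has nonempty interior, and $\dim\mathcal N=1$.
* **Type (b):** $\mathcal U=[-1,1]^m$, $\mathcal X=[-1,1]^n$, and $B$ is injective.

**Theorem 4.1.** *Let $\mathcal P\subseteq[1,2]$ be $\Pi^1_1$. For each of the two types, there is a rational family of that type such that, for every $\lambda\in[1,2]$ and both classes of inputs,*
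$$\mathfrak S_\lambda\text{ is uniformly IR}\iff\lambda\in\mathcal P .$$

By Cor. 1, the value $\dim\mathcal N=1$ in type (a) cannot be lowered. By Prop. 3.2, a uniformly IR plant of type (b) must also have $\mathcal N\ne\{0\}$. The next result shows that the class of sets cannot be enlarged.

**Theorem 4.2.** *Let inputs be measurable. For every rational family, the set of $\lambda$ for which $\mathfrak S_\lambda$ is uniformly IR is $\Pi^1_1$. So is the set of all uniformly IR systems with rational data.*

### 4.2. Consequences

**Corollary 2.** *For each type, there is a single rational family for which*

*(i) deciding uniform IR for a given rational $\lambda$ is $\Pi^1_1$-complete;*

*(ii) the real gains $\lambda$ giving uniform IR form a non-Borel set.*

By (i), no algorithm decides uniform IR, even with an oracle for the halting problem. Neither the property nor its negation has a complete system of finitely checkable certificates.

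Statement (ii) does not involve algorithms. Rank conditions and feasibility of matrix inequalities, with entries polynomial in the plant data, define Borel sets. So do countable unions and intersections of such conditions. No criterion built in this way, including an infinite hierarchy, characterizes uniform IR.

The obstruction also reaches the taxonomy of [1, 2]. An IR pair is of the *third kind* if it is produced by two distinct inputs with equal state trajectories, and also by two inputs with distinct state trajectories. A system is IR of the third kind if it has IR pairs and all are of that kind.

**Corollary 3.** *For every $\Pi^1_1$ set $\mathcal P\subseteq[1,2]$, there is a rational family with $A=-\mathbf I$ and unit cubes $\mathcal U$, $\mathcal X$ that is IR of the third kind exactly for $\lambda\in\mathcal P$.*

Finally, a loss of redundancy may be out of reach of any simulation.

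**Corollary 4.** *There is a rational system of type (a) that is not uniformly IR, although every admissible input whose primitive is computable, or even hyperarithmetical, gives an IR pair.*

## 5. From computations to saturation patterns

### 5.1. Programs

A *program* consists of the following data.

* A finite directed graph whose vertices, called *letters*, form a set $\mathbb L$.
* A *phase* in $\mathbb Z/3\mathbb Z$ for each letter, increasing by one along every edge.
* A finite list of at least two *meters*. A meter is a set $\mathbb K\subseteq\mathbb L$ of *checks* with a gain function $\gamma:\mathbb L\setminus\mathbb K\to\{1/2,1,2,\lambda\}$. Distinct meters have disjoint sets of checks.

An infinite path is *valid* for $\lambda$ if, for each meter, it visits $\mathbb K$ infinitely often and the product of the gains between any two consecutive visits lies in $]1/2,2[$.

Paths may start at any letter. This is needed because every tail of a rigid input is rigid, so rigidity cannot prescribe an initial configuration.

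**Lemma 5.1.** *Let $\mathcal P$ be given by (2). There is a program that has a valid path for $\lambda\in[1,2]$ iff $\lambda\notin\mathcal P$. Moreover, some refutation of $\lambda$ is computable from each valid path.*

### 5.2. Networks

A *network* on $\mathbb L$ has a vector of variables $f=(z,\omega)$, made of *tanks* $z_j$ and *flows* $\omega_j$, subject to
$$\dot z=F_\lambda f,\qquad z(0)=0,\qquad f\ge0.\tag{3}$$
Some flows are *attached* to a letter. Each tank is *closed* by a possibly empty set of letters.

A *schedule* is a measurable signal $v=(v_a)_{a\in\mathbb L}$. It acts on the network through
$$\omega_j\le v_a\ \text{ if $\omega_j$ is attached to $a$},\qquad z_j\le1-v_b\ \text{ if $z_j$ is closed by $b$}.\tag{4}$$
These inequalities are jointly affine in $(v,f)$.

Put $E_a=\{t:v_a(t)>1/2\}$. A *leak* for $v$ is a nonzero bounded solution of (3) in which flows attached to $a$ vanish outside $E_a$, and tanks closed by $b$ vanish a.e. on $E_b$. If $0\le v\le1$, any leak scaled so that $f\le1/2$ satisfies (4) a.e.

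Say that $v$ *spells* a sequence $a_0a_1\ldots$, with $a_l\ne a_{l+1}$, if $\mathbb R_{\ge0}$ splits into consecutive bounded intervals $T_0,T_1,\ldots$ such that $E_a\cap T_l$ has positive measure iff $a=a_l$.

**Lemma 5.2.** *For every program there is a network such that $F_\lambda$ is affine in $\lambda$ with rational coefficients, $\omega\mapsto F_\lambda(0,\omega)$ is injective, and the following hold for all $\lambda\in[1,2]$.*

*(i) If a valid path exists, there is a piecewise linear schedule, with $1$-Lipschitz components in $[0,1]$, for which $f=0$ is the only bounded solution of (3) satisfying (4) a.e.*

*(ii) Every schedule spells a valid path or has a leak. If the schedule is piecewise continuous and spells no valid path, the leak can be taken smooth, with $f(0)=0$ and $\dot f$ bounded.*

The plants of Th. 4.1 display $v$ at their output and hide the solutions of (3). Any error in a schedule then provides a second input with the same output.

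## 6. Conclusions

Without state constraints, uniform IR has a simple test when the actuators saturate independently. Once input limits are coupled, or state limits are added, no general characterization by algebraic conditions or algorithms is possible. For measurable inputs, the sets of gains describable by uniform IR of rational families are exactly the $\Pi^1_1$ sets.

For piecewise continuous inputs, all hardness statements hold, but the general upper bound of Th. 4.2 is not claimed. The dimensions in Cor. 2 are fixed but have not been estimated. Small dimensions and plants with a single output remain open.

## References

[1] J.-F. Trégouët and J. Kreiss, Input redundancy under input and state constraints, *Automatica* 159 (2024), 111344. Numbering follows arXiv:2309.01524.

[2] J. Kreiss and J.-F. Trégouët, Input redundancy: Definitions, taxonomy, characterizations and application to over-actuated systems, *Systems & Control Letters* 158 (2021).

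[3] L. Zaccarian, Dynamic allocation for input redundant control systems, *Automatica* 45 (2009).

[4] T. A. Johansen and T. I. Fossen, Control allocation: A survey, *Automatica* 49 (2013).

[5] V. D. Blondel and J. N. Tsitsiklis, A survey of computational complexity results in systems and control, *Automatica* 36 (2000).

[6] V. D. Blondel, O. Bournez, P. Koiran and J. N. Tsitsiklis, The stability of saturated linear dynamical systems is undecidable, *J. Comput. System Sci.* 62 (2001).

[7] N. Fijalkow, J. Ouaknine, A. Pouly, J. Sousa-Pinto and J. Worrell, On the decidability of reachability in linear time-invariant systems, arXiv:1802.06575.

[8] M. Dantam and A. Pouly, On the decidability of reachability in continuous time linear time-invariant systems, arXiv:2006.09132.

[9] M. E. Villanueva and B. Houska, Verifying control invariance of H-polytopes is coNP-complete, arXiv:2610.36773.

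[10] *On the termination of linear constraint loops*, arXiv:2612.20477.

[11] D. Harel, Effective transformations on infinite trees, with applications to high undecidability, dominoes, and fairness, *J. ACM* 33 (1986).

[12] R. Alur and D. L. Dill, A theory of timed automata, *Theoret. Comput. Sci.* 126 (1994).

[13] Y. N. Moschovakis, *Descriptive Set Theory*, 2nd ed., AMS, 2009, Chapters 3–4.

[14] H. Rogers, *Theory of Recursive Functions and Effective Computability*, McGraw-Hill, 1967, Chapter 16.

[15] A. S. Kechris, *Classical Descriptive Set Theory*, Springer, 1995, Section 27.

[16] M. L. Minsky, *Computation: Finite and Infinite Machines*, Prentice-Hall, 1967.

## Appendix A. Proofs for Section 3

The rigidity proofs below use the classical uniqueness argument for extremal controls.

### A.1. Proof of Th. 3.1

(i) Each point of $P\mathcal U$ is a convex combination of vertices. Its fiber in $\mathcal U$ contains the same combination of their fibers, and hence at least two points.

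Let $u$ be admissible. Some set of defining inequalities of $\mathcal U$ is exactly the active set of $u(t)$ on a set of times of positive measure. Choose $\xi_0\in\mathcal U$ with this active set, and $d\in\mathcal N\setminus\{0\}$ with $\xi_0+d\in\mathcal U$. The function
$$\varepsilon(\xi)=\max\{e\ge0:\xi+ed\in\mathcal U\}$$
is a minimum of finitely many affine functions. Whether it is positive depends only on the active set of $\xi$. Thus $u+\varepsilon(u)d$ is a different admissible input, in the same class and with the same output.

(ii) The rows of the matrices $G(s)$, for real $s>\|A\|$, together span $\mathcal N^\perp$. Choose a basis $c_1,\ldots,c_q$ among them, with $c_i$ a row of $G(s_i)$. Let $\mathcal F_0=\mathcal U$, and let $\mathcal F_i$ be the set of maximizers of $c_i$ on $\mathcal F_{i-1}$. Then $\mathcal F_q$ is the fiber over a vertex of $P\mathcal U$, so $\mathcal F_q=\{\xi\}$.

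If an admissible $u$ has the same output as the constant input $\xi$, Laplace transformation gives
$$\int_0^\infty e^{-s_it}\,c_i\big(\xi-u(t)\big)\,dt=0,\qquad i=1,\ldots,q.$$
If $u\in\mathcal F_{i-1}$ a.e., the integrand is nonnegative, so $u\in\mathcal F_i$ a.e. By induction, $u=\xi$. ∎

### A.2. Proof of Cor. 1

If $\mathcal N=\{0\}$, every vertex is thin.

Let $\mathcal U$ be a zonotope, and let $c\in\mathcal N^\perp$ expose a vertex of $P\mathcal U$. Its fiber is a translate of $\sum_{c^\top g_i=0}[-g_i,g_i]$. Since this fiber projects to a point, $c^\top g_i=0$ holds iff $g_i\in\mathcal N$. So no vertex is thin if some generator lies in $\mathcal N$, and every vertex is thin otherwise. Apply Th. 3.1. ∎

### A.3. Proof of Prop. 3.2

Let $s=1+\mathrm i\Omega$. For large $\Omega$, no column of $G(s)$ is zero. Choose a complex vector $\eta$ such that no entry of $\eta^\top G(s)$ is zero. Put
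$$c(t)=\operatorname{Re}\big(e^{-st}\eta^\top G(s)\big),\qquad u_i(t)=\operatorname{sign}c_i(t).$$
Each $u_i$ is a square wave with zero mean and period $2\pi/\Omega$, so its primitive is bounded by $\pi/\Omega$. Since $A$ is Hurwitz, integration by parts gives $\sup_t\|x(t)\|=O(1/\Omega)$ from $x_0=0$. Hence $u$ is admissible for large $\Omega$.

Any admissible $u'$ with the same output satisfies
$$0=\int_0^\infty c\,(u-u')\,dt=\int_0^\infty\sum_i|c_i|\,(1-u_iu_i')\,dt .$$
All terms are nonnegative and $c_i\ne0$ a.e. Therefore $u'=u$. ∎

## Appendix B. Proof of Lem. 5.1

### B.1. A counter machine

A counter machine has finitely many counters with values in $\mathbb N$. Its instructions are increments and tests of the form "if $c=0$ go to $i$, otherwise decrement $c$ and go to $i'$". Such machines compute all computable functions [16]. Allow also free choices between two successors, blocking instructions, and three signals *up*, *down* and *compare*, which leave the counters unchanged.

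For $k\ge1$ and $M\in\mathbb N$, put
$$J(k,M)=\big[2^{(M-1)/2^k},\,2^{(M+1)/2^k}\big].$$
Inclusion of $J(k,M)$ in a rational interval is decidable. Fix a computable bijection between $\mathbb N$ and the finite sequences of natural numbers. Consider a machine that repeats the following round.

1. Empty every counter except the first. Increment and then decrement each counter once.
2. Decode the first counter as $(\alpha_1,\ldots,\alpha_{k-1})$. Choose $\alpha_k$ and $M$ freely in $\mathbb N$.
3. Block if, for some $j\le k$, $\beta_j$ is a prefix of $(\alpha_1,\ldots,\alpha_k)$ and $J(k,M)\subseteq I_j$.
4. Store $(\alpha_1,\ldots,\alpha_k)$ in the first counter. Issue $2^k$ signals *up* and $M$ signals *down*.
5. Issue *compare* and return to step 1.

### B.2. The program

Each instruction other than a test becomes a vertex. Introduce an auxiliary counter $c'$. Replace each test by an entry vertex followed by a choice between two branches:

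* $\mathrm{check}(c)$; go to $i$.
* $\mathrm{dec}(c)$; $[\mathrm{dec}(c);\mathrm{inc}(c')]^*$; $\mathrm{check}(c)$; $[\mathrm{dec}(c');\mathrm{inc}(c)]^*$; $\mathrm{check}(c')$; go to $i'$.

A star denotes a loop that may be traversed any number of times, including zero.

Each counter, including $c'$, has a meter. Its checks are the corresponding check vertices. Its gains are $2$ on its increments, $1/2$ on its decrements, and $1$ elsewhere. One more meter has *compare* as its check, gain $\lambda$ on *up*, gain $1/2$ on *down*, and gain $1$ elsewhere.

To obtain phases, take the product of the graph with a directed 3-cycle. This does not affect the existence of valid paths.

### B.3. Valid paths and refutations

Suppose that $\alpha$ refutes $\lambda$. Start from the empty sequence, and choose $\alpha_k$ and $M=\lfloor2^k\log_2\lambda\rfloor$ in round $k$. Then $\lambda\in J(k,M)$, so step 3 never blocks. Traverse the starred loops so that each counter is zero when checked. Every meter is checked in every round, and $1\le\lambda^{2^k}2^{-M}<2$. The path is valid.

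Conversely, take a valid path and wait until every meter has been checked. Define the value of a counter as its number of increments minus its number of decrements since its last check. The only integer power of two in $]1/2,2[$ is $1$. So this value is zero whenever the counter is checked again.

Between two machine instructions, $c'$ has value zero, since any branch changing it ends by checking it. Every other counter has a nonnegative value, since each of its decrements is followed by a check within the same instruction. The first branch of a test can therefore be taken only if $c=0$. The second can be completed only if $c\ge1$, and it lowers $c$ by exactly one.

Hence a tail of the path is a true computation of the machine, from some configuration. It issues *compare* infinitely often, so it eventually consists of complete rounds. These rounds extend some finite sequence to an infinite sequence $\alpha$, computable from the path. In each of them, the last meter gives $1/2<\lambda^{2^k}2^{-M}<2$, so $\lambda\in J(k,M)$. The lengths of these intervals tend to zero.

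If $\lambda\in I_j$ and $\beta_j$ were a prefix of $\alpha$, step 3 would block for large $k$. Thus $\alpha$ refutes $\lambda$. ∎

## Appendix C. Proof of Lem. 5.2

### C.1. The network

The network is a disjoint union of the following components. Variable names are local to each component.

**Spacing.** For each ordered pair of distinct letters $(a,b)$, take
$$\dot z_1=\omega_1-\omega_2,\qquad\dot z_2=\omega_1-z_1,$$
with $\omega_1$ attached to $a$ and $\omega_2$ to $b$. No letter closes these tanks.

**Succession.** For each ordered pair of distinct letters $(a,b)$ that is not an edge, take $\dot z=\omega_1-\omega_2$, with the same attachments. The tank is closed by every letter other than $a$ and $b$.

**Recurrence.** For each meter, take $\dot z=\omega$. The flow is unattached, and the tank is closed by the checks of the meter.

**Gain.** Each meter $(\mathbb K,\gamma)$ has two components. The first uses $(\gamma_a^-,\gamma_a^+)=(1,\gamma(a))$, and the second uses $(\gamma_a^-,\gamma_a^+)=(\gamma(a),1)$.

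Each has six tanks $r_j,z_j$, with $j\in\mathbb Z/3\mathbb Z$. Tanks of index $j$ are closed by the letters of phase $j+1$. Each $z_j$ has an unattached outflow, called its drain. Two flows $\omega_a,\omega'_a$ are attached to each letter $a$. If $a$ has phase $j$, one unit of each flow has the following effect.

| | $\omega_a$ | $\omega'_a$ |
|---|---|---|
| $a\notin\mathbb K$ | moves $1$ from $r_j$ to $r_{j+1}$ | removes $\gamma_a^-$ from $z_j$, adds $\gamma_a^+$ to $z_{j+1}$ |
| $a\in\mathbb K$ | removes $1$ from $r_j$ and $2$ from $z_j$ | adds $1$ to $r_{j+1}$ and $1$ to $z_{j+1}$ |

This is the usual arbitrage mechanism for flows with gains. A debt $r$ and an asset $z$ are created together at a check. The debt can be cleared at the next check only if the asset has at least doubled.

Finally, for every flow $\omega$, add a tank with $\dot z=-z+\omega$, closed by no letter. These tanks make $\omega\mapsto F_\lambda(0,\omega)$ injective. They are nonnegative and bounded when the flows are, and vanish when the flows do. They play no further role.

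### C.2. Proof of (i)

Let $a_0a_1\ldots$ be valid. On $[4l,4l+2]$, called tent $l$, put $v_{a_l}(t)=1-|t-4l-1|$. Let all other values of the schedule be zero.

Consider a bounded solution of (3)–(4). An attached flow acts only during the tents of its letter. By continuity, a tank vanishes at the peak of each tent whose letter closes it.

*Spacing.* Suppose that $\omega_1\ne0$, and take the first tent on which it has an integral $\Phi>0$. Both tanks vanish before that tent. At its end, $z_1=\Phi$ and $z_2\le\Phi$. No flow acts during the next two time units, so $z_2$ becomes negative, a contradiction. Hence $\omega_1=0$, and nonnegativity forces the whole component to vanish.

*Succession.* The letter following any occurrence of $a$ is neither $a$ nor $b$. It closes the tank before any outflow can act. Hence $\omega_1=0$, and the component vanishes.

*Recurrence.* The tank is nondecreasing and has arbitrarily late zeros. The component vanishes.

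*Gain.* Let $R_l,Z_l$ be the amounts added to the tanks of types $r,z$ during tent $l$. Let $R'_l,Z'_l$ be the amounts removed during that tent, drains excluded. Clearly $R'_0=Z'_0=0$.

The tanks filled in tent $l$ vanish at the peak of tent $l-1$, or at time $0$ if $l=0$. They vanish again at the peak of tent $l+2$. In between, only tent $l$ fills them, and only tent $l+1$ and the drain empty them. Therefore
$$R'_{l+1}=R_l,\qquad Z'_{l+1}\le Z_l .$$
If $a_l$ is not a check, then $R_l=R'_l$ and $Z_l=(\gamma^+_{a_l}/\gamma^-_{a_l})Z'_l$. If it is a check, then $Z_l=R_l$ and $Z'_l=2R'_l$. For consecutive checks $l<l'$, these relations give
$$2R_l=Z'_{l'}\le\Gamma R_l,\qquad\Gamma=\prod_{l<i<l'}\gamma^+_{a_i}/\gamma^-_{a_i}.\tag{5}$$
Validity gives $\Gamma<2$ in both components, so $R_l=Z_l=0$ at every check. The relations above then make all amounts zero. By nonnegativity, the attached flows, the tanks and the drains all vanish. ∎

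### C.3. Proof of (ii)

Let $T$ be a bounded interval such that $E_a\cap T$ has positive measure. An *$a$-pulse in $T$* is a bounded nonnegative function of integral one that vanishes outside $E_a\cap T$. If $v$ is piecewise continuous, this set contains an open interval, and the pulse is chosen smooth with compact support in that interval.

Every leak built below uses finitely many pulses in one component and sets the other components to zero. It therefore has the stated regularity. Assume that none of these leaks exists.

*Step 1: every meter is checked at arbitrarily late times.* Suppose that $\bigcup_{a\in\mathbb K}E_a$ is null after some time. A later smooth pulse of the unattached flow is then a leak in the recurrence component.

*Step 2: no interval of length one meets two sets $E_a,E_b$, with $a\ne b$, in positive measure.* Suppose that $T=[t_0,t_0+1]$ does. Split $T$ at a point dividing the measure of $E_a\cap T$ in half. The set $E_b$ has positive measure on one side. After exchanging $a$ and $b$ if necessary, there is an $a$-pulse $\omega_1$ in the left part and a $b$-pulse $\omega_2$ in the right part.

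Apply these pulses to the spacing component for $(a,b)$, and put $\Phi(t)=\int_0^t\omega_1$. Then $0\le z_1\le\Phi$, and $z_1=0$ outside $T$. Since $\Phi$ is nondecreasing,
$$z_2(t)\ge\big(1-(t-t_0)\big)\Phi(t)\ge0\qquad(t\in T).$$
Afterwards, $z_2$ is constant. This is a leak.

*Step 3: $v$ spells an infinite sequence.* Let $E_a^*$ be the closed set of points all of whose neighborhoods meet $E_a$ in positive measure. Then $E_a\setminus E_a^*$ is null. By Step 2, the sets $E_a^*$ are at mutual distance at least one. Along their union, the letter therefore changes only finitely often in bounded time.

By Step 1, it changes infinitely often overall, since two meters have disjoint sets of checks. Cut the time axis in each gap where the letter changes. This gives intervals $T_l$ and a spelled sequence $a_0a_1\ldots$.

*Step 4: the sequence is a path.* Suppose that $(a_l,a_{l+1})$ is not an edge. In its succession component, use an $a_l$-pulse in $T_l$ as inflow and an $a_{l+1}$-pulse in $T_{l+1}$ as outflow. The tank vanishes outside $T_l\cup T_{l+1}$, and the sets $E_b$ of the letters closing it are null inside. This is a leak.

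*Step 5: the path is valid.* By Step 1, each meter is checked infinitely often. If the path is not valid, some gain component has consecutive checks $l<l'$ whose product $\Gamma$ in (5) is at least $2$.

Use a pulse in $T_l$ to create one unit of debt and one unit of asset. In each $T_i$ with $l<i<l'$, use multiples of an $a_i$-pulse to pass the entire contents to the next tanks. In $T_{l'}$, remove the unit of debt together with two units of asset, and drain the remaining $\Gamma-2$.

A tank of index $j$ is then nonzero only in intervals of phase $j-1$ or $j$, where it is not closed. This is a leak, a contradiction. ∎

## Appendix D. Proofs for Section 4

Fix the program of Lem. 5.1 and the network of Lem. 5.2. In both constructions below, the zero input is admissible for $x_0=0$. It therefore suffices to show that a rigid input exists iff $\lambda\notin\mathcal P$.

### D.1. Proof of Th. 4.1, type (a)

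The input is $u=(v,f,w)$, where $f=(z,\omega)$ and $w$ is scalar. Define
$$\dot x=-x+z+F_\lambda f,\qquad y=(v,\;z-x).$$
Let $\mathcal U$ be given by (4) and
$$0\le v\le1,\qquad0\le f\le1,\qquad0\le w\le\textstyle\sum_jf_j .$$
The point with $v_a=1/2$, $f_j=1/4$ and $w=1/8$ is interior. By the injectivity in Lem. 5.2, $\mathcal N$ is the $w$-axis.

Write a tilde for the difference between two trajectories with the same initial state. Their outputs agree iff $\tilde v=0$ and $\tilde z=\tilde x$. Equivalently, $\tilde z$ has an absolutely continuous representative and
$$\tilde v=0,\qquad\dot{\tilde z}=F_\lambda\tilde f,\qquad\tilde z(0)=0.\tag{6}$$

Let $\lambda\notin\mathcal P$, and take the schedule $v$ of Lem. 5.2(i). Any admissible input with the same output as $(v,0,0)$ has the same $v$ and satisfies (3)–(4). Hence $f=0$, and then $w=0$. So $(v,0,0)$ is rigid.

Let $\lambda\in\mathcal P$, and let $(v,f,w)$ be admissible.

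* If $f\ne0$, the choices $w=0$ and $w=\sum_jf_j$ give two distinct admissible inputs with the same output.
* If $f=0$, then $w=0$. No valid path exists, so Lem. 5.2(ii) provides a leak $\phi$. Scale it so that $\phi\le1/2$. Then $(v,\phi,0)$ is admissible, belongs to the required class, and has the same output by (6).

Thus no input is rigid. ∎

**Remark.** An actuator with no effect is not essential here. Delete $w$ and write $f=f'+f''$ with $f',f''\ge0$, so that each $f_j$ is delivered by two identical actuators with shared limits. When $f\ne0$, use the two splittings $(f,0)$ and $(0,f)$. The rest of the proof is unchanged. No column of $G$ then vanishes, while $\dim\mathcal N$ is larger.

### D.2. Proof of Th. 4.1, type (b)

Use the variables $q=(\sigma,v,f,w,w_0)$, where $\sigma$ and $w_0$ are scalars and $w$ has one entry $w_j$ for each $f_j$. Let $\mathcal L$ consist of the linear forms
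$$v_a,\qquad\sigma-v_a,\qquad w_j,\qquad f_j-w_j,\qquad\sigma-f_j,$$
together with $v_a-f_j$ when $f_j$ is a flow attached to $a$, and $\sigma-v_b-f_j$ when $f_j$ is a tank closed by $b$.

Let $B$ have the rows $\sigma+w_0$, $\sigma-w_0$, and $\sigma-\ell(q)$ for $\ell\in\mathcal L$. This matrix is injective. Index the entries of $u$ like those of $q$, and define
$$\dot x=-x+Bu,\qquad y=\big(u_\sigma,\;u_v,\;u_z-\hat z-F_\lambda\hat f\big).$$
Here $\hat z$ and $\hat f$ are the corresponding entries of $B^+x$, for a rational left inverse $B^+$. Take $\mathcal X=[-1,1]^n$ and $\mathcal U=[-2,2]^m$. Rescaling $u$ gives the unit cube.

Two trajectories with the same initial state differ by $\tilde x=B\tilde q$, where $\dot{\tilde q}=-\tilde q+\tilde u$ and $\tilde q(0)=0$. Their outputs agree iff $\tilde\sigma=0$ and (6) holds.

**Case $\lambda\notin\mathcal P$.** Take $v$ from Lem. 5.2(i), and put $q=(1,v,0,0,0)$, $x=Bq$ and $u=\dot q+q$. This input is piecewise continuous and admissible.Any admissible input with the same output has the same $\sigma=1$ and the same $v$. The state constraints then give $w_0=0$ and $\ell(q)\ge0$ for all $\ell\in\mathcal L$. Thus $0\le w\le f\le1$, and (3)–(4) hold. It follows that $f=w=0$, so $u$ is rigid.

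**Case $\lambda\in\mathcal P$.** Suppose that $u$ is rigid for some $x_0$, which need not lie in the range of $B$. The rows
$$\sigma\pm w_0,\qquad\sigma-w_j,\qquad\sigma-f_j+w_j$$
are linearly independent. Choose $q(0)$ so that $Bq(0)$ agrees with $x_0$ on these rows, and solve $\dot q=-q+u$. Then $x=Bq+e^{-t}\delta$, where $\delta$ vanishes on these rows.

*Step 1: eventually $|\sigma|=1$.* Changing $w_0$ does not change the output, and the only state constraint involving it is $|w_0|\le1-|\sigma|$. Drive $w_0$ to zero with the extreme input $\pm2$, and then keep it there. This takes finite time. By comparison of scalar differential equations, it does not increase $|w_0(t)|$ at any time, so it is admissible.

By rigidity, $w_0$ is already this trajectory and vanishes after some $t_1$. If $|\sigma(t)|<1$ for some $t>t_1$, a small smooth bump in $w_0$ would give a second input. Hence $\sigma$ is constantly $1$ or $-1$ after $t_1$. Replacing $(x_0,u)$ by its opposite if necessary, assume that $\sigma=1$.

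*Step 2: eventually $f=0$.* After $t_1$, the remaining state constraints read
$$0\le\ell(q)-e^{-t}\delta_\ell\le2,\qquad\ell\in\mathcal L.\tag{7}$$
Increase $t_1$ so that all offsets $e^{-t}|\delta_\ell|$ are at most $1/4$. The form $\sigma-f_j$ gives $f_j\le5/4$. The constraints involving $w_j$ therefore reduce to $0\le w_j\le f_j$.

Apply the argument of Step 1 to $w_j$, starting at $t_1$. It shows that $w_j$ eventually vanishes. From then on $f_j=0$, since otherwise a small bump in $w_j$ would be admissible. So $w=f=0$, and hence $u_f=0$ a.e., after some $t_2$.

*Step 3: a second input.* The schedule $v(t_2+\cdot)$ is continuous, and no valid path exists. Lem. 5.2(ii) gives a smooth leak $\phi$ with $\phi(0)=0$. Scale it so that $\phi\le1/4$ and $|\dot\phi+\phi|\le2$. After $t_2$, replace $f$ by $\phi(\cdot-t_2)$, using the input $u_f=\dot f+f$.

The input bounds hold, and the output is unchanged by (6). The form $f_j-w_j$ now equals $\phi_j$ and satisfies (7). Every other form containing $f_j$ decreases by $\phi_j$.

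Where $\phi_j>0$, such a form was previously equal to $1$, to $v_a>1/2$, or to $1-v_b\ge1/2$. The last inequality holds everywhere, because a continuous tank vanishing a.e. on the open set $E_b$ vanishes on all of it. The middle term of (7) thus remains at least $1/2-1/4-1/4=0$.

The new input is admissible and different from $u$, a contradiction. ∎

### D.3. Proof of Th. 4.2

Equip the measurable $\mathcal U$-valued inputs with the metric
$$d(u,u')=\sum_{k\ge1}2^{-k}\max_{t\le k}\Big\|\int_0^t(u-u')\Big\|.$$
This space is compact, by the Arzelà–Ascoli theorem and the convexity of $\mathcal U$. It is computably compact: averaging over a fine time grid and rounding to rational points of $\mathcal U$ gives finite nets of any prescribed accuracy.

After integration by parts, $x(t)$ and $\int_0^ty$ are computable functions of $(\lambda,x_0,u,t)$. Admissibility and equality of outputs are therefore effectively closed conditions.

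An admissible $u$ fails to be rigid iff, for some $k\ge1$, there is an admissible $u'$ with the same output and $d(u,u')\ge1/k$. By (F1), this is an arithmetical condition on $(\lambda,x_0,u)$. Existence of an admissible pair is arithmetical too, by restricting $x_0$ to balls of integer radius.

Uniform IR is the conjunction of this existence statement with the statement that every $(x_0,u)$ is inadmissible or not rigid. By (F1), it is $\Pi^1_1$. The argument is uniform in the rational data. ∎

### D.4. Proofs of the corollaries

**Cor. 2.** Let $Q\subseteq\mathbb N$ be $\Pi^1_1$-complete. Embed Cantor space computably in $[3/2,2]$, and let $\mathcal W$ be the image of the set of trees without an infinite branch. Put
$$\mathcal P=\{1+2^{-e-2}:e\in Q\}\cup\mathcal W .$$
By (F2), $\mathcal P$ is $\Pi^1_1$ and is not Borel. Its rational members form a $\Pi^1_1$ set to which $Q$ reduces. Apply Th. 4.1. ∎

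**Cor. 3.** Take the family of type (b), and append an input in $[-1,1]$ with zero columns in $B$ and $D$. Every admissible pair is now produced by two distinct inputs with equal states. Since the original $B$ is injective, it is produced by two inputs with distinct states iff it was IR originally. The new system is thus IR of the third kind iff the original one is uniformly IR. ∎

**Cor. 4.** Take the tree of (F3). Let $\beta_j$ enumerate the finite sequences outside it, and let $I_j=\,]0,3[$ for all $j$. Refutations are then exactly its infinite branches. At $\lambda=1$, the system of D.1 is not uniformly IR.

Let $(v,f,w)$ be rigid. By D.1, $f=0$ and the leaks of Lem. 5.2(ii) do not exist, so $v$ spells a valid path. By Lebesgue's differentiation theorem, $E_a$ meets an open interval in positive measure iff the mean of $v_a$ exceeds $1/2$ on some rational subinterval. The spelled path is therefore arithmetical in the primitive of the input.

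By Lem. 5.1, some branch of the tree is computable from this path. Hence the primitive of a rigid input cannot be hyperarithmetical. ∎
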